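# Chain Constrained Convex Minimization by Cascading Descent: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pan and Shi introduced the Cascading Descent algorithm to minimize a sum of $n$ real-valued convex functions of ordered variables. We prove its correctness by writing down one quantity that no step of the algorithm increases. The proof allows any choice of exact one-dimensional minimizers. It also covers unbounded and unattained optima, with infinite levels read as limits. For piecewise-linear functions with $m$ kink points in all, we verify the single-heap implementation and its $O(n+m\log m)$ running time. We also give an independent proof, resting on one identity, that a single heap solves the piecewise-linear problem in $O((m+n)\log(m+n))$ time. Both bounds are $O(m\log m)$ when every function has a kink point.**

***Note to Practitioners*—The routines discussed here compute scheduling lower bounds, timetables, and monotone fits. They are known, and only the proofs are offered as new. Implementers should note that coinciding kink points need no special code.**

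***Index Terms*—Cascading descent, heap, isotonic regression, potential function, timetabling.**

## I. Introduction

CHAIN constraints arise in single-machine scheduling, both in timing a fixed job sequence and in choosing multipliers for a lower bound on total weighted completion time. Pan and Shi [8] reduce both tasks to the following problem.

An instance consists of convex functions $f_1,\ldots,f_n:\mathbb R\to\mathbb R$ and a bound $L\in[-\infty,\infty)$. The task is to find

$$\bar z=\inf\ z(y)=\sum_{j=1}^n f_j(y_j)\qquad\text{s.t.}\quad y\in\mathbb R^n,\quad y_1\ge\cdots\ge y_n\ge L. \tag{1}$$

In [8], $L$ is either $-\infty$ or a known lower bound on an optimal $y_n$. Here it may also be a binding constraint.

The main theoretical result of [8] has two parts. The Cascading Descent algorithm solves (1) [8, Th. 6]. For piecewise-linear functions with $m$ kink points, it runs in $O(m\log m)$ time on one ordinary heap [8, Th. 8], where $m\ge n$ is tacitly assumed. The correctness proof in [8] is a two-part induction on optimal solutions of subproblems, and it imports a pooling lemma from Ahuja and Orlin [1].

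Related algorithms have been justified in several ways. The pool adjacent violators method goes back to Ayer *et al.* [2]. Best *et al.* [3] treat general convex costs using subgradients. Brümmer and du Preez [4] use an exchange argument with three cases, and Jordan *et al.* [7] integrate over threshold problems. The simplest treatment that we know is the dynamic program of Rote [10], which stores a convex value function in a priority queue. Programmers know this technique as the slope trick [9]. Yu *et al.* [12] extend the dynamic program to general convex costs with bounded level sets.

In this paper, we prove both parts of Pan and Shi's result without value functions, subgradients, or lemmas about optimal solutions of subproblems. No result from the literature is assumed. Section II contains the complete proof. Section III, which can be read on its own after (3), gives a more direct route for readers who need only a single-heap algorithm for piecewise-linear costs. Section IV compares the arguments with earlier ones.

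## II. Cascading Descent

### A. Preliminaries

We write $a\vee b=\max\{a,b\}$. For a convex $F:\mathbb R\to\mathbb R$, the values $F(\pm\infty)$ are its limits. With this convention, $F$ has a minimizer on every closed interval of the extended line.

The algorithm partitions the indexes $1,\ldots,i$ seen so far into consecutive *segments* $\Gamma_0,\ldots,\Gamma_s$. Segment $\Gamma_h$ has a *level* $l_h$ and a cost $F_h=\sum_{j\in\Gamma_h}f_j$. The segment $\Gamma_0$ may be empty and always has level $\infty$.

### B. General Convex Costs

**Algorithm. Cascading Descent [8]**

- Step 0) Set $i:=0$, $s:=0$, $\Gamma_0:=\emptyset$, $l_0:=\infty$.
- Step 1) If $i=n$, go to 5.
- Step 2) *Create*: Increase $i$ and $s$ by one. Set $\Gamma_s:=\{i\}$, $l_s:=L$.
- Step 3) *Raise*: Choose any minimizer $x'$ of $F_s$ on $[l_s,l_{s-1}]$ and set $l_s:=x'$. If $l_s<l_{s-1}$, go to 1.
- Step 4) *Merge*: Absorb $\Gamma_s$ into $\Gamma_{s-1}$ and decrease $s$ by one. Go to 1 if $s=0$, and to 3 otherwise.
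- Step 5) Output $x$, where $x_j=l_h$ for $j\in\Gamma_h$.

There are $n$ creations and hence at most $n$ mergers, so the algorithm stops. At all times, $l_0>\cdots>l_{s-1}\ge l_s\ge L$.

*Lemma 1:* If $F$ is convex, $-\infty\le a<b\le\infty$, and $a$ minimizes $F$ on $[a,b]$, then $F$ is nondecreasing on $[a,\infty]$.

*Proof:* Suppose that $F(u)>F(v)$ for real $u,v$ with $a\le u<v$. Convexity gives $F(t)<F(a)$ for all $t\in(a,v]$, and some of these points lie in $[a,b]$. This is a contradiction. ■

Call a segment *resting* if Step 3) left it strictly below its predecessor and it has not changed since. By Lemma 1, the cost of a resting segment is nondecreasing above its level. The segments $\Gamma_1,\ldots,\Gamma_{s-1}$ are always resting. At termination, all segments other than $\Gamma_0$ are resting.

*Theorem 2:* For any convex $f_1,\ldots,f_n:\mathbb R\to\mathbb R$ and any choices in Step 3), the algorithm ends with

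$$\sum_{h=0}^s F_h(l_h)=\bar z.$$

If $x$ is finite, it is optimal for (1). In all cases, $z(x^M)\to\bar z$ as $M\to\infty$, where $x^M$ is $x$ with its entries truncated to $[-M,M]$.

*Proof:* Fix a feasible $y$. Let $e_h$ be the last index of $\Gamma_h$, and follow the quantity

$$\Psi=F_0(\infty)+\sum_{h=1}^s F_h(l_h\vee y_{e_h})+\sum_{j>i}f_j(y_j) \tag{2}$$

through the run. Initially $\Psi=z(y)$. No step increases it.

- Step 2) replaces $f_i(y_i)$ by $f_i(L\vee y_i)$, which is the same number.
- Step 3) moves the argument of $F_s$ from $l_s\vee y_i$ to $x'\vee y_i$. If $y_i\ge x'$, nothing changes. Otherwise, the argument moves from a point of $[l_s,l_{s-1}]$ to the minimizer $x'$.
- Step 4) joins two segments of the same level $l$. If $s=1$, both are already evaluated at $\infty$. Otherwise, the only change is that the argument of $F_{s-1}$ drops from $l\vee y_{e_{s-1}}$ to $l\vee y_i$. This does not increase $F_{s-1}$, because $\Gamma_{s-1}$ is resting.

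In particular, no term ever becomes $+\infty$, so all these sums are defined. At termination, $\Gamma_1,\ldots,\Gamma_s$ are resting, and therefore

$$\sum_{h=0}^s F_h(l_h)\le\Psi\le z(y).$$

Since $y$ was arbitrary, the left-hand side is at most $\bar z$. It is also the limit of $z(x^M)$, and $x^M$ is feasible for large $M$. Hence it equals $\bar z$. ■

Applied to $f_1,\ldots,f_i$, the theorem shows that the algorithm also solves each prefix problem along the way.

### C. Piecewise-Linear Costs

Now let $L=-\infty$, as in the specialized algorithm of [8]. Let each $f_j$ be convex and piecewise linear, given in the form

$$f_j(t)=b_j+g_jt+\sum_{(c,w)\in K_j}w\,(t\vee c). \tag{3}$$

Here $g_j$ is the leftmost slope. A *kink* $(c,w)\in K_j$ records that the slope increases by $w>0$ at $c$. We call $c$ its *key* and $w$ its *weight*, and we put $m=\sum_j|K_j|$. Arithmetic operations and comparisons take unit time.

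The implementation keeps one binary heap $H$ of kinks, initially empty, and a number $R_h$ for each segment. The value of $R_0$ plays no role.

**Algorithm. Specialized Cascading Descent [8]**

Run Cascading Descent with the following additions.

- In Step 2), set $R_s:=g_i$ and insert the kinks of $K_i$ into $H$.
- In Step 3), find the new level by repeating the following while $R_s<0$.
  - If $H$ has no key at most $l_{s-1}$, set $l_s:=l_{s-1}$ and leave the loop.
  - Otherwise, take a kink $(c,w)$ of smallest key, set $l_s:=c$, delete the kink, and add $w$ to $R_s$.
- In Step 4), add $R_s$ to $R_{s-1}$ before decreasing $s$.

*Theorem 3:* For costs of the form (3), the loop is a valid implementation of Step 3), so Theorem 2 applies. The algorithm takes $O(n+m\log m)$ time, which is $O(m\log m)$ when every $f_j$ has a kink.

*Proof:* Let $H_h$ consist of the kinks in $H$ that come from functions of $\Gamma_h$. We claim that all keys in $H_h$ are at least $l_h$, and that

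$$F_h(t)=\text{const}+R_ht+\sum_{(c,w)\in H_h}w\,(t\vee c)\qquad\text{for all real }t\ge l_h. \tag{4}$$

Once $l_s=l_{s-1}$, a merger is certain. From that moment we count the two segments as one for the purposes of the claim, and add their identities. This takes care of Step 4).

Step 2) establishes the claim for the new segment, by (3). Each pass of the loop first moves $l_s$ up without passing any key. This preserves the claim, and (4) shows that $F_s$ has slope $R_s<0$ along the way. A kink deleted in the pass has key $l_s$. It belongs to the last segment, since all other levels are higher. Its term in (4) equals $wt$, and the update moves this term into $R_st$. The claim follows.

Thus $F_s$ decreases from the old level to the new one. If the new level is below $l_{s-1}$, then $R_s\ge0$, and (4) shows that $F_s$ is nondecreasing from there on. In either case, the new level is a minimizer as required.

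Each kink is inserted once and deleted at most once. Each pass either deletes a kink or ends one of the at most $2n$ executions of Step 3). If segments are stored by their last indexes, the remaining work is $O(n)$. ■

All finite levels are keys. Hence $z(x^M)$ is affine in $M$ once $M$ exceeds every $|c|$. By Theorem 2, either this affine function is constant and $x^M$ is optimal, or $\bar z=-\infty$. Two evaluations, costing $O(n+m)$, decide which.

The problems that Pan and Shi obtain from their lower bound and from earliness–tardiness timetabling have at most one kink per job. For them, Theorem 3 gives the $O(n\log n)$ time stated in [8].

## III. Direct Proof for Piecewise-Linear Costs

If only the single-heap time bound is wanted, segments can be dropped as well. Keep $L=-\infty$, choose $M>0$ larger than every $|c|$ in (3), and work first in $[-M,M]$. On this interval, $t\vee(-M)=t$ and $t\vee M=M$.

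Put $d_j=|g_j|+1$. Obtain $K_j'$ from $K_j$ by adding the kinks $(-M,\,d_j+g_j)$ and $(M,\,d_j)$. Then

$$f_j(t)=b_j-d_jM-d_jt+\sum_{(c,w)\in K'_j}w\,(t\vee c),\qquad |t|\le M. \tag{5}$$

The added kinks ensure that $d_j>0$ and that $K_j'$ has total weight at least $d_j$. Apart from these kinks and the direction of the chain, the next procedure is essentially the priority-queue algorithm of [9] and [10].

**Algorithm. Smallest Key First**

- Step 1) Start with an empty heap $H$. In round $i=1,\ldots,n$, insert $K_i'$ and then remove total weight $d_i$, smallest keys first. If only part of a kink is needed, reduce its weight. Let $q_i$ be the largest key from which weight is removed in round $i$.
- Step 2) Output $x_j=\max\{q_j,\ldots,q_n\}$ for $j=n,\ldots,1$.

*Theorem 4:* For costs of the form (3), the vector $x$ minimizes $z$ subject to $M\ge y_1\ge\cdots\ge y_n\ge-M$. If $\bar z>-\infty$, then $x$ is also optimal for (1) with $L=-\infty$. Computing $x$ and deciding whether $\bar z>-\infty$ take $O((m+n)\log(m+n))$ time.

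*Proof:* Cut each kink into pieces according to when its weight is removed. A piece has a key $c$, a weight $w$, and an entry round $j$. It either leaves in a round $i\ge j$ or stays to the end. The pieces leaving in round $i$ weigh $d_i$ in total. With $B=\sum_j(b_j-d_jM)$, summing (5) therefore gives

$$z(y)=B+\sum_{\text{leaving}}w\,\bigl[(y_j\vee c)-y_i\bigr]+\sum_{\text{staying}}w\,(y_j\vee c). \tag{6}$$

For every chain $y$ in $[-M,M]$, each bracket is at least $0$, and each $y_j\vee c$ is at least $c$.

The chain $x$ attains all these bounds. Indeed, a piece that is in $H$ at the end of round $k$ has $c\ge q_k$. For a staying piece, this gives $x_j\le c$. For a leaving piece, it gives $q_j,\ldots,q_{i-1}\le c\le q_i$, so $x_j=x_i\ge c$. Hence $x$ is optimal in $[-M,M]$, with value $B+\sum_{\text{staying}}wc$.

The same run is valid for every admissible $M$, so this value is affine in $M$. It tends to $\bar z$ as $M\to\infty$. Thus either its slope is zero and it equals $\bar z$, or its slope is negative and $\bar z=-\infty$.

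Finally, there are $m+2n$ insertions, at most as many deletions, and at most $n$ weight reductions. ■

## IV. Discussion

The proof of Theorem 2 is related to two earlier ideas. Lowering one segment to meet the next is one case of the usual pooling exchange [1], [4]. The expression $l\vee y$ is the backtracking rule of dynamic programming [10], [12]. What (2) adds is the comparison of a single fixed $y$ with the algorithm's current state.

This removes the other pooling cases, because the arguments in (2) never lie below the current levels. It also removes the need to show that any subproblem has a constant optimal solution, or any optimal solution at all. Beyond the existence of limits and one-dimensional minimizers, convexity enters only through Lemma 1.

A dynamic programming proof has four stages. It derives a recurrence for the value functions, proves by induction that they are convex, shows that the heap represents them, and recovers a solution by backtracking. To yield Theorem 2, it would also have to identify the recurrence with the steps of Cascading Descent. In Section II, the three checks on (2) replace all of this except the heap bookkeeping. In Section III, the heap does not have to represent any function either: (6) splits the objective into terms that $x$ minimizes one by one.

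Identity (6) is a complementary slackness argument written out in full. Linear programming and flow methods for isotonic median regression are well established [5], [11], and greedy and flow interpretations of the slope trick are programming-contest folklore. We claim neither that duality nor any of the algorithms as new. We have not seen the arguments based on (2) and (6) in earlier work.

Both arguments rely on the variables being linearly ordered. It would be interesting to know whether equally short proofs exist for other order constraints.
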